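# Limits of Probing the Stability of Outer Nesterov Momentum with Shared-Minibatch Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-phase training, each worker runs several SGD steps and an outer Nesterov step acts on the averaged displacement. Sharma et al. (2026) characterized the mean-square stability of this iteration and proposed measuring it by following perturbations through fresh minibatches. We ask how far such a measurement can go. On convex quadratics with $d$ parameters and bounded curvature, every procedure that starts, advances, copies and discards perturbations needs $d^{1/2-\delta}$ Hessian-vector products, for any $\delta>0$. This holds even if it sees all the vectors and only has to separate sure contraction from a second moment that grows like $4^t$. For every moment above the second, the same bound holds for all algorithms that use a fresh minibatch for each product. For the second moment, taking random linear combinations of the perturbations removes the obstruction. It decides stability with margin $\varepsilon$ from $O(\kappa\varepsilon^{-2}\log(d/\varepsilon))$ blocks, where $\kappa$ is a kurtosis, and this is optimal for $d\ge1/\varepsilon$.

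## 1 Introduction

Distributed training saves communication by letting $W$ workers each take $K$ local SGD steps between synchronizations. Their mean displacement, the *pseudo-gradient* $P_t$, drives an outer Nesterov step with rate $\alpha>0$ and momentum $0\le\beta<1$:
$$u_t=\beta u_{t-1}+P_t,\qquad \theta_{t+1}=\theta_t-\alpha(\beta u_t+P_t).$$

Sharma et al. (2026) show that on random quadratics this iteration is mean-square stable exactly when a second-moment map $\mathcal L$ has spectral radius below one. The map acts on $2d\times2d$ matrices and cannot be formed for a network. They therefore follow the difference between two runs that share their minibatches, using Hessian-vector products, and average its squared length over independent streams of minibatches. This estimate is unbiased, but it comes with no guarantee on the number of streams needed.

The second moment of a random matrix product is often carried by rare streams. The usual remedy is to copy the perturbations that grow and discard the rest. We show that in high dimension no rule of this kind avoids a polynomial cost, and we identify what does.

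We make three contributions.

1. Any adaptive rule for copying perturbations needs $d^{1/2-\delta}$ products to detect a mean-square instability with a constant margin (Theorem 2(iii)).
2. For every $p>2$, deciding stability of the $p$-th moment needs $d^{1/2-\delta}$ products with fresh minibatches, whatever vectors they are applied to (Theorem 2(iv)).
3. For $p=2$, mixing the perturbations makes the cost logarithmic in $d$. A matching lower bound holds even for procedures that see entire Hessians (Theorem 3).

## 2 Related Work

Ma and Ying (2021) describe the linear stability of SGD through its moments, including those above the second. Mulayoff and Michaeli (2024) give the exact mean-square threshold as a $d^2\times d^2$ eigenvalue problem, together with cheaper conditions that are necessary for stability. Andreyev et al. (2026) treat momentum, and Agarwala (2026) and Sharma et al. (2026) treat two-phase optimizers. These papers do not bound the number of products needed to evaluate their criteria.

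Moment growth rates of random matrix products are also called generalized Lyapunov exponents. Vanneste (2010) explains why plain averaging estimates them poorly and proposes resampling, in the spirit of the cloning method of Tailleur and Kurchan (2007). Our lower bound covers resampling under any selection rule.

Hiding a direction in a Gaussian matrix is a standard source of query lower bounds. Simchowitz et al. (2018) use it to prove a logarithmic bound for finding a top eigenvector at constant gap. Our planted coefficient is resampled at each query and has mean zero, which gives a polynomial bound at constant margin. The threshold at $p=2$ resembles the one for frequency moments of data streams (Alon et al., 1999; Bar-Yossef et al., 2004), although the models and proofs differ.

The idea behind our upper bound is repeated Gaussian compression, which comes from tensor sketching (Ahle et al., 2020; Rakhshan and Rabusseau, 2020). What we add there is the optimal count for a stability test, and a dimension-free bound on the transients caused by outer momentum.

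## 3 Setup

### 3.1 Block operator and stability

We use the model of Sharma et al. (2026). The minibatch losses are quadratics on $\mathbb R^d$ with a common minimizer and i.i.d. Hessians $H\succeq0$. An inner step at rate $\eta$ multiplies the error by $Q=I-\eta H$, and a *problem* is the law of $\eta H$. The *block operator* is
$$D=I-\frac1W\sum_{w=1}^W Q^{(w)}_K\cdots Q^{(w)}_1,$$
where all $KW$ factors are independent. A *perturbation* $z=(e,u)$ consists of a parameter difference and a buffer difference. It evolves by
$$z_{t+1}=\mathsf T(D_t)z_t,\qquad \mathsf T(D)=\begin{bmatrix}I-\alpha(1+\beta)D&-\alpha\beta^2I\\ D&\beta I\end{bmatrix}.$$
In terms of $\hat e=e+\alpha\beta u$, direct substitution gives
$$\hat e_{t+1}=(I-\alpha D_t)e_t,\qquad e_{t+1}=(1+\beta)\hat e_{t+1}-\beta\hat e_t. \tag{1}$$

The iteration is *stable in the $p$-th moment* if $\mathbb E\|z_t\|^p\to0$ from every start. For $p=2$ this is equivalent to $\rho(\mathcal L)<1$, where $\mathcal L(Y)=\mathbb E[\mathsf T(D)Y\mathsf T(D)^\top]$ and $\rho$ is the spectral radius (Sharma et al., 2026, Theorem 1). The quantity they measure is the *amplification* $A_\theta(T)=\mathbb E\|e_T\|^2/\|e_0\|^2$.

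The *kurtosis* of a problem is the least $\kappa$ such that
$$\mathbb E(c+a^\top Db)^4\le\kappa\,\bigl(\mathbb E(c+a^\top Db)^2\bigr)^2\qquad\text{for all }a,b\in\mathbb R^d,\ c\in\mathbb R. \tag{2}$$

### 3.2 Probes and their cost

A *product* returns $Hv$ for a chosen vector $v$ and a fresh minibatch. Advancing a perturbation by one outer step takes $KW$ products.

**Definition 1 (Probes).** A *probe* is any randomized adaptive algorithm that accesses the problem through products. Its cost is their number. Its *transcript* consists of its internal randomness, its queries and their responses.

A *copying probe* keeps a list of perturbations and has two moves.

- It may append $(g,0)$ or $(Dg,0)$, for a new vector $g\sim N(0,I/d)$ and a fresh block. Drawing $g$ also costs one unit.
- It may choose any listed $z$, rescale it, and append $\mathsf T(D)z$ for a fresh block.

Its choices and its output may depend arbitrarily on everything it has seen.

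The same perturbation may be chosen many times or never. The class therefore contains both the measurement of Sharma et al. (2026) and resampled Monte Carlo.

## 4 The Lower Bound

### 4.1 Independent streams

**Example 1 (An instability that averaging misses).** Take $(\alpha,\beta)=(1,0)$, $W=1$ and a unit vector $\zeta$. Let $\eta H$ equal $I$ or $I+\frac32\zeta\zeta^\top$ with equal probability. The mean dynamics are stable, but $\rho(\mathcal L)=(9/8)^K$.

Start $S$ streams from a uniformly random unit vector. After $n\ge1$ inner steps, their average squared length is a submartingale with mean $(9/8)^n/d$. Each stream is zero by then, except with probability $2^{-n}$. By Doob's inequality, the probability that the estimated amplification exceeds one at any horizon is at most
$$(9/8)^n/d+S\,2^{-n}\qquad\text{for every }n.$$
For $d=10^7$ and $S=10^{27}$, the choice $n=97$ makes this less than $0.02$.

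Copying the surviving streams repairs this example. The next theorem gives one that no copying rule repairs.

### 4.2 Copying and higher moments

> **Theorem 2 (Hidden instability).** Fix $(\alpha,\beta,K,W)$ with $\alpha\ge1$ or $K$ odd, and fix $p\ge2$ and $0<\delta<1/4$. There is a constant $C$ with the following property. For all large $d$ there are a problem $\mathcal P_0$ and problems $\mathcal P_\zeta$, indexed by unit vectors $\zeta$, all with $0\prec\eta H\preceq CI$ and kurtosis at most $C$, such that:
>
> (i) under $\mathcal P_0$, every trajectory satisfies $\|z_t\|\le C2^{-t}\|z_0\|$;
>
> (ii) under $\mathcal P_\zeta$, every start $(e_0,0)$ satisfies $(\mathbb E\|e_t\|^p)^{1/p}\ge2^t|\langle\zeta,e_0\rangle|$;
>
> (iii) if $p=2$, consider any copying probe of cost at most $d^{1/2-\delta}$. Its transcripts under $\mathcal P_0$ and under $\mathcal P_\zeta$, with $\zeta$ uniformly random, have total variation distance tending to zero as $d\to\infty$;
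>
> (iv) if $p>2$, the conclusion of (iii) holds for every probe of that cost.

Such a probe does asymptotically no better than guessing. The parameter range includes local SGD ($\alpha=1$, $\beta=0$) at every $K$.

In the construction, a large curvature occasionally appears along $\zeta$, while a Gaussian background sends each perturbation in a new random direction. A rare run of large curvatures increases the overlap of a perturbation with $\zeta$. That overlap starts near $d^{-1/2}$, however, and the background hides it, so the probe cannot tell which perturbation to copy. The proof is in Appendices A.1–A.3.

## 5 Implications for Measuring Stability

### 5.1 The amplification at a short horizon

The obstruction is already present at $T=\lceil\log_2d\rceil$. Take $p=2$ and average over an isotropic unit start. The amplification is then $O(d^{-2})$ under $\mathcal P_0$ and at least $d$ under $\mathcal P_\zeta$. No copying probe of cost $d^{1/2-\delta}$ can therefore reliably estimate it even within a factor of $d$.

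The variance of the stream average involves $\mathbb E\|e_T\|^4$. By part (iv), no probe of that cost can decide in general whether this moment decays or explodes.

### 5.2 Mixing the perturbations

Part (iv) fails at $p=2$. The following probe forms random linear combinations of its perturbations, so it never has to identify the important one.

**Algorithm 1 (Mixing probe).** Set $Y_0=I_{2d}$. For $t=0,\dots,T-1$:

1. Draw $z_1,\dots,z_S$ independently from $N(0,Y_t)$.
2. Compute $z_i'=\mathsf T(D_i)z_i$, with a fresh block for each $i$.
3. Set $Y_{t+1}=\frac1{2S}\sum_i(z_iz_i^\top+z_i'z_i'^\top)$.

Report instability if $\operatorname{tr}Y_T>1$.

The matrices $Y_t$ are never formed. After the first round, step 1 takes Gaussian combinations of $2S$ stored vectors.

> **Theorem 3 (Optimal mean-square test).** Let $0<\varepsilon\le1/2$, and consider the problems with kurtosis at most $\kappa$ and $|\rho(\mathcal L)-1|\ge\varepsilon$.
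>
> (i) For all $(\alpha,\beta,K,W)$, Algorithm 1 is correct with probability at least $0.9$ when $S=\lceil1200\kappa/\varepsilon\rceil$ and $T=\lceil C_\alpha\varepsilon^{-1}\log(d/\varepsilon)\rceil$. Here $C_\alpha$ depends only on $\alpha$.
>
> (ii) Let $K=W=1$ and $\kappa\ge\kappa_0$. For every $(\alpha,\beta)$, any procedure that is correct with probability at least $0.9$ on all these problems needs $c\kappa\varepsilon^{-2}\log(1+d)$ minibatches, even if it sees their entire Hessians. Here $c>0$ and $\kappa_0$ are absolute constants.

For $d\ge1/\varepsilon$, the two bounds agree in $\kappa$, $\varepsilon$ and $d$ simultaneously. The proofs are in Appendices A.4–A.6.

The problems of Theorem 2(iii) have $\rho(\mathcal L)\le1/4$ or $\rho(\mathcal L)\ge4$. Mixing therefore separates them with $O(\log d)$ products, while copying cannot do so with $d^{1/2-\delta}$.

## 6 Discussion

At constant kurtosis and margin, the second moment is the highest whose stability can be probed with logarithmically many products. Reaching that cost requires combining perturbations from different streams. Running more streams, or selecting among them, is not enough.

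**Extensions.** We do not know whether the exponent $1/2$ in Theorem 2 is optimal. We also leave open the case of even $K$ with $\alpha<1$, where our construction cannot cancel the mean dynamics.

**Limitations.** Theorem 2 assumes a fresh minibatch for each product, as in the measurement it addresses. It does not cover algorithms that iterate on a stored minibatch. It is a worst-case statement, and does not show that the network measurements of Sharma et al. (2026) are inaccurate. Theorem 3 concerns the quadratic model, and the kurtosis of real data may be large.

## Appendix A: Proofs

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a scalar random variable $X$. An event holds *with high probability* if its probability tends to one as $d\to\infty$.

### A.1 The construction and Theorem 2(i)–(ii)

**The background.** Let $G$ be a symmetric Gaussian matrix with independent centered entries on and above the diagonal, of variance $2/d$ on it and $1/d$ above it. For a unit vector $v$,
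$$Gv\sim N\bigl(0,(I+vv^\top)/d\bigr).$$
We use the bound $\mathbb P(\|G\|>3)\le2e^{-cd}$ (Davidson and Szarek, 2001). Let $G'$ be $G$ conditioned on $\|G\|\le3$. It has mean zero by symmetry.

Since $\alpha\ge1$ or $K$ is odd, there is a real $\bar q<1$ with
$$1-\alpha+\alpha\bar q^K=0. \tag{3}$$
Choose $0<\sigma\le(1-\bar q)/5$ so small that $\alpha\bigl((|\bar q|+3\sigma)^K-|\bar q|^K\bigr)\le1/12$.

**The planted coefficient.** Put $r=2-2\delta$ if $p=2$, and $r=2$ if $p>2$. For $\Lambda>1$, let $s=\Lambda(B-\vartheta)$, where $B$ is Bernoulli with mean $\vartheta=\Lambda^{-(r+p)/2}$. Then $\mathbb Es=0$ and $-1\le s\le\Lambda$. Moreover,
$$\|s\|_r\le2\Lambda^{(r-p)/(2r)},\qquad \|s\|_p\ge(1-\vartheta)\Lambda^{(p-r)/(2p)}.$$
As $\Lambda\to\infty$, the first bound tends to zero and the second to infinity. With $k_0=3KW+1$, we can therefore fix $\Lambda$, independently of $d$, so that
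$$\|s\|_r\le\frac1{12\sqrt{k_0}},\qquad \frac\alpha W\bigl(\|\bar q-\sigma s\|_p^K-|\bar q|^K\bigr)\ge4. \tag{4}$$

**The problems.** Set $Q=\bar qI-\sigma X$, where
$$X=G'\ \text{ under }\mathcal P_0,\qquad X=G'+s\zeta\zeta^\top\ \text{ under }\mathcal P_\zeta,$$
with $G'$ and $s$ independent. Since $-4I\preceq X\preceq(3+\Lambda)I$, the matrix $\eta H=(1-\bar q)I+\sigma X$ is positive definite and bounded.

**The kurtosis.** Conditioning on $\|G\|\le3$ changes the second and fourth moments of the standardized Gaussian $a^\top Gb$ by $o(1)$, uniformly in $a,b$. Hence $c+a^\top Qb$ is a constant plus two independent centered variables of bounded kurtosis. By Minkowski's inequality, $\|c+a^\top Qb\|_4\le C_1\|c+a^\top Qb\|_2$, with $C_1$ independent of $d$.

The variable $F=c+a^\top Db$ has this form in each of its $KW$ independent factors when the others are fixed. Apply the inequality to one factor at a time, exchanging the $L^2$ and $L^4$ norms by Minkowski's integral inequality. This gives $\|F\|_4\le C_1^{KW}\|F\|_2$.

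**Part (i).** By (3) and the choice of $\sigma$, we have $\|I-\alpha D\|\le1/12$ under $\mathcal P_0$. For $t\ge1$, equation (1) gives
$$\|e_{t+1}\|\le(2\|e_t\|+\|e_{t-1}\|)/12.$$
By induction, $\|e_t\|$ and $\|\hat e_t\|$ are at most $C2^{-t}\|z_0\|$. The buffer obeys the same bound, since it equals $(\hat e_t-e_t)/(\alpha\beta)$ if $\beta>0$ and $D_{t-1}e_{t-1}$ if $\beta=0$.

**Part (ii).** Let $m_t$ be the conditional mean of $\langle\zeta,e_t\rangle$ given all the planted coefficients. The background matrices are independent and centered, so (1) gives
$$m_{t+1}=(1+\beta)\psi_tm_t+m_t',\qquad \psi_t=1-\alpha+\frac\alpha W\sum_w\prod_{k=1}^K(\bar q-\sigma s^{(w)}_{t,k}),$$
where $(m_t,m_t')$ is independent of $\psi_t$. By (3), $\mathbb E\psi_t=0$. Averaging out all workers except one and using (4) gives $\|\psi_t\|_p\ge4$.

For a centered $\psi$ and constants $a,b$, Jensen's inequality gives $|b|\le\|a\psi+b\|_p$. It follows that $\|a\psi+b\|_p\ge|a|\|\psi\|_p/2$. Applying this conditionally gives $\|m_{t+1}\|_p\ge2\|m_t\|_p$. Since $\mathbb E\|e_t\|^p\ge\mathbb E|m_t|^p$, part (ii) follows.

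### A.2 A criterion for indistinguishability

Observing $Hv$ is equivalent to observing $Xv$, which we now call the response. We may assume that the probe makes exactly $N=\lfloor d^{1/2-\delta}\rfloor$ unit queries $v_j$, with responses $y_j$. Replacing $G'$ by $G$ changes each transcript law by at most $2Ne^{-cd}$ in total variation, so we work with $G$. Our choice of $r$ ensures that
$$N^{2/r}\le d^{(1-\delta)/2}. \tag{5}$$

Draw a transcript under $\mathcal P_0$, and put
$$V_j=\operatorname{span}(v_1,\dots,v_j,y_1,\dots,y_{j-1}).$$
Write the component of $y_j$ orthogonal to $V_j$ as $\nu_jn_j$, with $\nu_j>0$ and $\|n_j\|=1$. The vectors $n_j$ are orthonormal. Also $n_k\in V_j$ for $k<j$, and $n_k\perp V_j$ for $k\ge j$.

Independently of the transcript, draw $w\sim N(0,I_d)$ and independent copies $s_1,\dots,s_N$ of $s$. Define
$$\mu_j=\langle w,v_j\rangle+\sum_{k<j}\langle n_k,v_j\rangle\,s_k\mu_k. \tag{6}$$
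These variables stand in for the overlaps $\sqrt d\,\langle\zeta,v_j\rangle$. They are easier to control because the probe's choices are independent of $(w,s)$.

**Lemma 4.** Suppose that with high probability the transcript under $\mathcal P_0$ satisfies $\max_j\mathbb E_{w,s}|\mu_j|^r\le2^r$. Then the total variation distance in Theorem 2 tends to zero.

*Proof.* **The likelihood ratio.** Put $x=\sqrt d\,\zeta$ and $\Gamma_j=I+v_jv_j^\top$. Given $\zeta$, $s_j$ and the past, the planted response is Gaussian with mean $s_j\langle x,v_j\rangle x/d$ and covariance $\Gamma_j/d$. Its log-likelihood ratio against $\mathcal P_0$ is
$$s_j\langle x,v_j\rangle\langle x,\Gamma_j^{-1}y_j\rangle-\tfrac12s_j^2\langle x,v_j\rangle^2\,\frac{x^\top\Gamma_j^{-1}x}{d}.$$
The last fraction is at most one, so replacing it by one gives a lower bound. This bound depends on $x$ only through its projection onto the span $V$ of all queries and responses.

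Let $m=\dim V\le2N$. From now on $x$ denotes this projection. For uniform $\zeta$, its density on $V$ is
$$f(x)=\frac{\Gamma(d/2)}{\Gamma((d-m)/2)\,(\pi d)^{m/2}}\Bigl(1-\frac{\|x\|^2}d\Bigr)_+^{(d-m-2)/2}.$$
The likelihood ratio of the whole transcript therefore satisfies
$$\mathrm{LR}\ge\mathbb E_s\int_Vf(x)\,e^{R}\exp\Bigl(\sum_j\bigl[s_j\langle x,v_j\rangle\langle x,n_j\rangle-\tfrac12s_j^2\langle x,v_j\rangle^2\bigr]\Bigr)dx, \tag{7}$$
where
$$R=\sum_js_j\langle x,v_j\rangle\,\langle x,\Gamma_j^{-1}y_j-n_j\rangle.$$

**A change of variables.** We make the discrete Girsanov substitution
$$w_V=x-\sum_js_j\langle x,v_j\rangle n_j.$$
The subtracted linear map is nilpotent, because $n_k\perp v_j$ for $k\ge j$. The Jacobian is therefore one.

Let $f_0$ be the standard Gaussian density on $V$. Expanding $\|w_V\|^2$ shows that the last exponential in (7) equals $f_0(w_V)/f_0(x)$. We may thus take $w_V$ to be the projection of the Gaussian vector $w$ onto $V$. Inverting the substitution gives
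$$\langle x,v_j\rangle=\mu_j,\qquad x=w_V+\sum_js_j\mu_jn_j.$$
Hence $\mathrm{LR}\ge\mathbb E_{w,s}[e^Rf(x)/f_0(x)]$. By Jensen's inequality, the total variation distance is
$$\mathbb E(1-\mathrm{LR})_+\le\mathbb E\bigl(1-e^Rf(x)/f_0(x)\bigr)_+,$$
where the right side averages over the transcript under $\mathcal P_0$ and over $(w,s)$. It suffices to prove that $f(x)/f_0(x)\to1$ and $R\to0$ in probability.

**The density ratio.** Let $\tau=d^{1/2-\delta/4}$. By the hypothesis and Markov's inequality, $\sum_j|\mu_j|^r=O(N)$ in probability. Since $r\le2$,
$$\sum_j\mu_j^2\le\Bigl(\sum_j|\mu_j|^r\Bigr)^{2/r},\qquad \|x\|^2\le2\|w_V\|^2+2\Lambda^2\sum_j\mu_j^2.$$
By (5), with high probability
$$m\le\tau,\qquad\sum_j\mu_j^2\le\tau,\qquad\|x\|^2\le\tau. \tag{8}$$
On this event, Stirling's formula gives
$$\log\frac{f(x)}{f_0(x)}=O\Bigl(\frac{m^2+m\|x\|^2+\|x\|^4}d\Bigr)=O(\tau^2/d)\to0.$$

**The remainder.** Write
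$$\Gamma_j^{-1}y_j-n_j=a_j+(\nu_j-1)n_j,\qquad a_j\in V_j.$$
Given the past, $a_j$ is a centered Gaussian vector with covariance at most $I/d$. The variable $d\nu_j^2$ is chi-squared with between $d-2N$ and $d$ degrees of freedom.

With high probability, $\max_j|\nu_j-1|\le(\log d)/\sqrt d$. By (8) and the Cauchy–Schwarz and Bessel inequalities, these terms contribute at most $\Lambda\tau(\log d)/\sqrt d\to0$ to $|R|$.

The rest of $R$ is $\sum_js_j\mu_j\langle x_j,a_j\rangle$, where
$$x_j=w_{V_j}+\sum_{k<j}s_k\mu_kn_k$$
is the projection of $x$ onto $V_j$. Condition on $(w,s)$. Both $\mu_j$ and $x_j$ are determined before $y_j$ is drawn, so the sum is a martingale. Stop it just before the first $j$ at which $\sum_{k\le j}\mu_k^2$ or $\|x_j\|^2$ exceeds $\tau$. The stopped martingale has variance at most $\Lambda^2\tau^2/d\to0$, and on the event (8) it equals the full sum. Hence $R\to0$ in probability. ∎

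### A.3 Proof of Theorem 2(iii)–(iv)

We verify the hypothesis of Lemma 4. Moments of $\mu_j$ are taken with the transcript fixed.

**Part (iv).** Here $r=2$. Each $\mu_k$ depends only on $w,s_1,\dots,s_{k-1}$, and $\mathbb Es_k=0$. The terms of (6) are therefore orthogonal, and
$$\mathbb E\mu_j^2=1+\mathbb E[s^2]\sum_{k<j}\langle n_k,v_j\rangle^2\,\mathbb E\mu_k^2.$$
The squared coefficients sum to at most one, and $\mathbb Es^2\le1/2$ by (4). Induction gives $\mathbb E\mu_j^2\le2$ for every probe.

**Queries of a copying probe are sparse.** Draw its starting vectors $g_1,\dots,g_N$ in advance, and let $\mathcal F$ consist of these vectors and the responses. After $k$ inner steps from $e$, a worker holds $\bar q^ke$ plus a linear combination of $k$ responses. By (3), $(I-\alpha D)e$ is then a combination of $KW$ responses alone.

By (1), every listed perturbation, including both kinds of start, has $\hat e$ in the span of at most $KW+1$ members of $\mathcal F$. It has $e$ in the span of at most $2KW+1$ members. Every query is thus a combination of at most $k_0=3KW+1$ members. Any padding queries can be taken along $g_1$.

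**Near-orthogonality.** Under $\mathcal P_0$, the following hold with high probability:

- every member of $\mathcal F$ has squared length in $[1/2,2]$;
- distinct members have inner product at most $1/N$ in absolute value;
- $|\langle h,n_k\rangle|\le1/N$ for every $k$ and every $h\in\mathcal F$ other than $y_k$.

The first is Gaussian concentration. For the others, condition on the past. Then $y_j$ is a centered Gaussian vector with covariance at most $2I/d$, and $n_j$ is uniform on a sphere of dimension at least $d/2$. Each of the $O(N^2)$ inner products is therefore zero or conditionally sub-Gaussian at scale $O(d^{-1/2})$. A union bound gives failure probability $O(N^2e^{-cd/N^2})\to0$.

**Part (iii).** On this event, write a unit query as $v_j=\sum_i\gamma_ih_i$, using at most $k_0$ distinct members of $\mathcal F$. Then $1\ge(1/2-k_0/N)\sum_i\gamma_i^2$, so $\sum_i|\gamma_i|\le2\sqrt{k_0}$ for large $d$. Each member satisfies $\sum_k|\langle h_i,n_k\rangle|\le3$. Consequently
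$$\sum_k|\langle n_k,v_j\rangle|\le6\sqrt{k_0}.$$
Apply Minkowski's inequality to (6), and use (4) and the independence of $s_k$ and $\mu_k$:
$$\|\mu_j\|_r\le1+6\sqrt{k_0}\,\|s\|_r\max_{k<j}\|\mu_k\|_r\le1+\tfrac12\max_{k<j}\|\mu_k\|_r.$$
Induction gives $\|\mu_j\|_r\le2$, which completes the proof of Theorem 2. ∎

### A.4 A dimension-free bound on transients

We give symmetric matrices the trace inner product, and maps between them the induced operator norm. A map is *positive* if it preserves positive semidefiniteness. We use two standard facts, also used by Sharma et al. (2026). Adding a positive map to a positive map cannot lower its spectral radius. The spectral radius of a positive map is an eigenvalue with a positive-semidefinite eigenmatrix.

**Lemma 5.** If $\rho(\mathcal L)\le1-\varepsilon$ with $0<\varepsilon\le1/2$, then $\|\mathcal L^t\|\le C_\alpha\varepsilon^{-6}\bar\rho^{\,t}$ for all $t$, where $\bar\rho=1-\varepsilon/2$.

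*Proof.* Put $\gamma=\alpha(1+\beta)$, $\bar D=\mathbb ED$, $A=\mathsf T(\bar D)$, $\mathsf B=[-\gamma I\;\;I]^\top$ and $\mathsf E=[I\;\;0]$. Let $\mathcal A,\mathcal B,\mathcal E$ be the maps $Y\mapsto MYM^\top$ for $M=A,\mathsf B,\mathsf E$. Since $\mathsf T(D)=A+\mathsf B(D-\bar D)\mathsf E$, we have the decomposition of Sharma et al. (2026):
$$\mathcal L=\mathcal A+\mathcal N,\qquad \mathcal N=\mathcal B\mathcal V\mathcal E,\qquad \mathcal V(Y)=\mathbb E[(D-\bar D)Y(D-\bar D)^\top].$$

**Reversal symmetry.** Reversing the inner steps shows that $D^\top$ has the same law as $D$. Hence $\bar D$ is symmetric and $\mathcal V$ is self-adjoint. Each $\mathcal G_i=\mathcal E\mathcal A^i\mathcal B$ is also self-adjoint, because $\mathsf EA^i\mathsf B$ is a polynomial in $\bar D$.

In the expansion of $(\mathcal A+\mathcal N)^m$, collect the words that begin and end with $\mathcal N$. Their sum is $\mathcal B\mathcal U_m\mathcal E$, where $\mathcal U_m$ is a sum of terms $\mathcal V\mathcal G_{i_1}\mathcal V\cdots\mathcal G_{i_k}\mathcal V$. This set of terms is closed under reversal, so $\mathcal U_m$ is self-adjoint. The omitted words are positive maps, and $\mathcal E\mathcal B$ is $\gamma^2$ times the identity. Therefore
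$$\gamma^2\|\mathcal U_m\|=\rho(\mathcal U_m\mathcal E\mathcal B)=\rho(\mathcal B\mathcal U_m\mathcal E)\le\rho(\mathcal L)^m\le\bar\rho^{\,m}.$$
Splitting each word at its first and last $\mathcal N$ gives
$$\mathcal L^t=\mathcal A^t+\sum_{i+m+j=t,\ m\ge1}\mathcal A^i\,\mathcal B\mathcal U_m\mathcal E\,\mathcal A^j.$$
Since $\|\mathcal B\|=1+\gamma^2$ and $\|\mathcal E\|=1$, it follows that
$$\|\mathcal L^t\|\le(2+\gamma^{-2})\,a^2\,\bar\rho^{\,t},\qquad a=\sum_{i\ge0}\|A^i\|^2\bar\rho^{\,-i}.$$

**The mean transition.** We have $\rho(A)^2\le\rho(\mathcal L)\le1-\varepsilon$. Mean stability forces $0<\alpha\lambda<2$ for every eigenvalue $\lambda$ of $\bar D$ (Sharma et al., 2026, Theorem 1(iii)). Thus $A$ is orthogonally similar to a direct sum of $2\times2$ matrices $\mathsf T(\lambda)$ of norm at most $C_\alpha$. Their Schur forms give $\|A^i\|^2\le C_\alpha(i+1)^2(1-\varepsilon)^i$. Hence $a\le C_\alpha\varepsilon^{-3}$. ∎

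### A.5 Proof of Theorem 3(i)

**The stable case.** We have $\mathbb EY_T=((\mathcal I+\mathcal L)/2)^T(I)$, where $\mathcal I$ is the identity map. Lemma 5 and the binomial theorem give
$$\mathbb P(\operatorname{tr}Y_T>1)\le\mathbb E\operatorname{tr}Y_T\le2d\,C_\alpha\varepsilon^{-6}(1-\varepsilon/4)^T.$$
This is at most $0.1$ for the stated $T$.

**One round in the unstable case.** Let $\rho=\rho(\mathcal L)\ge1+\varepsilon$. Choose $\Phi\succeq0$ with largest eigenvalue one and $\mathcal L^*(\Phi)=\rho\Phi$. For fixed $z$, each coordinate of $\Phi^{1/2}\mathsf T(D)z$ has the form $c+a^\top Db$. By (2) and Minkowski's inequality, $z'=\mathsf T(D)z$ satisfies
$$\mathbb E[(z'^\top\Phi z')^2\mid z]\le\kappa\rho^2(z^\top\Phi z)^2.$$
For $z\sim N(0,Y)$ we also have $\mathbb E(z^\top\Phi z)^2\le3\langle\Phi,Y\rangle^2$.

Condition on $Y_t$ and define
$$U_i=\frac{z_i^\top\Phi z_i+\frac{1+\varepsilon}\rho z_i'^\top\Phi z_i'}{(2+\varepsilon)\langle\Phi,Y_t\rangle},\qquad \bar U=\frac1S\sum_iU_i.$$
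The denominator is almost surely positive, by induction on $t$. The $U_i$ are i.i.d. and nonnegative, with mean one and second moment at most $3\kappa$. Moreover,
$$\langle\Phi,Y_{t+1}\rangle\ge(1+\varepsilon/2)\,\bar U\,\langle\Phi,Y_t\rangle. \tag{9}$$

**A negative moment.** The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the Chernoff bound $\mathbb P(\bar U<1/2)\le e^{-S/(24\kappa)}$. Keeping only the terms $z_i^\top\Phi z_i$ shows that $3\bar U$ is at least a convex combination of variables distributed as $\chi^2_S/S$. By convexity,
$$\mathbb E\bar U^{-2}\le\frac{9S^2}{(S-2)(S-4)}\le36.$$
Now use the identity $1/x=2-x+(x-1)^2/x$, and apply Cauchy–Schwarz on the event $\bar U<1/2$. This gives
$$\mathbb E\bar U^{-1}\le1+\frac{6\kappa}S+6e^{-S/(48\kappa)}\le1+\frac{294\kappa}S\le1+\frac\varepsilon4.$$

We have $\langle\Phi,Y_0\rangle\ge1$ and $\operatorname{tr}Y_T\ge\langle\Phi,Y_T\rangle$. Iterating (9) and applying Markov's inequality,
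$$\mathbb P(\operatorname{tr}Y_T\le1)\le\mathbb E\langle\Phi,Y_T\rangle^{-1}\le\Bigl(\frac{1+\varepsilon/4}{1+\varepsilon/2}\Bigr)^T\le e^{-\varepsilon T/5}\le0.1.\qquad∎$$

### A.6 Proof of Theorem 3(ii)

We hide one unstable coordinate among stable ones and apply the standard chi-squared mixture bound.

**Diagonal problems.** Let $\alpha\eta H=I+\operatorname{diag}(s_1,\dots,s_d)$, with independent centered entries. By (1), in a coordinate of variance $v$ the second moment $m_t$ of the error obeys
$$m_{t+1}=v\bigl((1+\beta)^2m_t+\beta^2m_{t-1}\bigr),\qquad t\ge1.$$
Its growth factor is $\rho$ when
$$v=v(\rho):=\frac{\rho^2}{(1+\beta)^2\rho+\beta^2},$$
and $\rho(\mathcal L)$ is the largest growth factor among the coordinates. Put $v_0=v(1-\varepsilon)$ and $v_1=v(1+\varepsilon)$. Both lie in $[1/12,3/2]$. Since $0<v'\le2$, we have $0<v_1-v_0\le4\varepsilon$.

**The entry laws.** Let $\Lambda=\sqrt{\kappa/48}$, and choose $\kappa_0$ so that $\Lambda\ge16$. Define a law $F_v$ by
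$$\mathbb P(s=\Lambda)=\vartheta_v:=\frac{v-1/16}{\Lambda^2-1/16},\qquad \mathbb P(s=\pm\tfrac14)=\frac{1-\vartheta_v\mp4\Lambda\vartheta_v}2.$$
It has mean zero and variance $v$, and it keeps $H$ positive definite. Its fourth moment is at most $\Lambda^2v\le12\Lambda^2v^2$. Linear combinations of independent entries then have kurtosis at most $12\Lambda^2$, and adding a constant multiplies this bound by at most four. So (2) holds with $48\Lambda^2=\kappa$.

The masses at $\pm1/4$ are at least $1/4$. Also $\vartheta_{v_0}\ge1/(48\Lambda^2)$ and $\vartheta_{v_1}-\vartheta_{v_0}=O(\varepsilon/\Lambda^2)$. Summing over the three atoms gives
$$\chi^2(F_{v_1}\|F_{v_0})\le C\varepsilon^2/\kappa.$$

**The mixture.** In the stable problem, every coordinate has law $F_{v_0}$. In the unstable problems, one coordinate has law $F_{v_1}$, and we choose that coordinate uniformly. Under the stable problem, the likelihood ratios of different coordinates are independent with mean one. For $n$ fully observed Hessians, the chi-squared divergence of the mixture from the stable problem is therefore
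$$\frac{\bigl(1+\chi^2(F_{v_1}\|F_{v_0})\bigr)^n-1}{d}.$$
Success probability $0.9$ forces total variation distance at least $0.8$, and hence divergence at least one. It follows that $nC\varepsilon^2/\kappa\ge\log(1+d)$. ∎
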